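\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\rb}{r^{\mathrm{bal}}}
\newcommand{\pR}{p_{\varepsilon}^{\mathrm{R}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{How Many Events Does a Robust-Optimal Energy Harvesting Transmitter Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how often an energy harvesting transmitter has to revise its power when nothing is known about the future harvest. The channel is static and Gaussian, the power has a peak limit $p_{\max}$, the battery is unlimited, and all data are present at the start. The robust-optimal design of Cong and Zhou replans after every $\varepsilon$ units of harvested energy. We ask how many events are needed to finish within a factor $1+\delta$ of that design for all thresholds $\varepsilon$ and all harvests simultaneously. For each fixed $p_{\max}$, the worst-case answer is $\Theta(\log(1/\delta))$ as $\delta\to0$. We give an explicit policy with piecewise constant power that uses $O(\log(2/\delta)+\log(1+p_{\max}))$ events, whatever the initial energy, the amount of data and the harvest, and that keeps the optimal worst-case transmission time exactly. The matching converse covers all deterministic causal triggers and open-loop plans. If the original planner is retained, $\Omega(1/\delta)$ events are necessary however they are placed. The exponential saving comes from transmitting slightly faster than the stored energy can sustain to the end.
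\end{abstract}

\section{Introduction}

\subsection{Motivation and Related Work}

An energy harvesting transmitter should adapt its power to the energy it receives. When all arrivals are known beforehand, the schedule with the shortest transmission time was found in~\cite{Yang}. When not even their statistics are known, two frameworks are available.

The first is competitive analysis. Vaze~\cite{Vaze} studied the policy that recomputes its power at each energy arrival as though no further energy would come, and showed that it takes at most twice the offline time. Zheng, Zhou and Niu~\cite{Zheng} proved that the factor two cannot be improved. Rezaee, Mirmohseni and Aref~\cite{Rezaee} extended these results to continuous arrivals of energy and data, with the power recomputed at every instant.

The second is the robust-optimal control of Cong and Zhou~\cite{Cong}. Their design minimizes the worst-case transmission time and, when this is infinite, maximizes the set of harvests for which the transmission ends. It replans only at \emph{events}, one for every $\varepsilon$ units of harvested energy. They observe that the choice of $\varepsilon$ trades accuracy against the number of events, but do not quantify the trade-off. Each event costs a computation and a change of coding rate, which suggests the following question: \emph{how many events does it take to obtain, on every harvest, nearly the performance of an arbitrarily fine threshold?}

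Neither framework answers it. A finite worst-case time does not depend on $\varepsilon$~\cite{Cong}, and the competitive ratio two can be attained with a single change of power (see~\cite{Zheng} and Remark~\ref{rem:offline}). The benefit of replanning is visible only when policies are compared harvest by harvest, so we make that comparison.

Budgets on the number of updates have been studied for bandwidth allocation~\cite{BarNoy}, state estimation~\cite{Rabi} and stochastic revenue management~\cite{Bump}. We know of no such bounds for the present question. Our design has ingredients in common with earlier work. Running faster than the plan that assumes no further arrivals is the idea of the speed scaling algorithm qOA~\cite{Bansal}, where the arrivals are jobs and the aim is a better competitive ratio. Staking a fraction of past gains appears in online learning~\cite{Streeter}, and triggers with an internal state appear in~\cite{Girard}.

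\subsection{Our Contributions}

We use the physical model of~\cite{Cong}. Call a policy $\delta$-accurate if, on every harvest, its transmission time is at most $1+\delta$ times that of the design in~\cite{Cong} with any threshold. Let $0<\delta\le1$ and $R=\ln(1+p_{\max})$. We prove three results.

\begin{itemize}
\item For every initial state, there is a $\delta$-accurate and robust-optimal policy with at most $165\ln(8/\delta)+10R+15$ events on every harvest (Theorem~\ref{thm:upper}). Its detector uses an adjustable energy threshold and a clock. Each of its plans is a constant power paid for by energy already in the battery.
\item For every $R$, there is an initial state from which every deterministic $\delta$-accurate policy needs $\Omega(\log(1/\delta))$ events on some harvest. Moreover, no logarithmic bound can hold uniformly in $R$ (Theorem~\ref{thm:lower}).
\item With the planner of~\cite{Cong}, or any constant-power planner that never exceeds it, $\Omega(1/\delta)$ events are needed on a suitable instance, even if the harvest is known in advance (Theorem~\ref{thm:cautious}).
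\end{itemize}

Thus, at fixed peak power, the smallest worst-case loss achievable with $k$ events is $e^{-\Theta(k)}$, whereas redesigning the detector alone cannot bring it below order $1/k$.

The proposed policy does not approximate the power curve of the finely triggered design. It stays ahead of a simulated transmitter, called the pacer. A transmitter with less data left needs less energy to shorten its deadline by a given amount. The real transmitter therefore saves part of every arrival, and it spends the savings on a larger lead. Because this process compounds, a margin polynomial in $\delta$ is enough to finish after logarithmically many events.

\subsection{Paper Organization and Notation}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:pacer} analyzes the pacer. Section~\ref{sec:solution} presents the policy and the converses, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

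Data are measured in nats, and communication starts at time $0$. A dot denotes a time derivative, a prime denotes the derivative of a function of the rate, and $[x]^+=\max\{x,0\}$. Relations involving rates or time derivatives hold almost everywhere.

\section{System Model and Event-Trigger Approach}\label{sec:model}

\subsection{System Model}

The energy-harvesting rate $H$, called the harvest for short, is an unknown, non-negative, locally integrable function. Write $A(t)=\int_0^tH$. The battery energy $E$ and the data queue $Q$ obey
\begin{align}
\dot E=H-p,\qquad \dot Q=-r,\qquad r=\ln(1+p)\in[0,R],
\end{align}
with $E(0)=E_0\ge0$ and $Q(0)=Q_0>0$. A \emph{schedule} is a measurable rate function that keeps $E\ge0$ and vanishes once $Q=0$. Its transmission time $\T\in(0,\infty]$ is the time at which the queue empties.

Every nat costs at least one unit of energy, so it is convenient to use the \emph{surplus} $S=E-Q$, with $S_0=E_0-Q_0$. It satisfies
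\begin{align}\label{eq:surplus}
S(t)=S_0+A(t)-\int_0^t w(r),\qquad w(r):=e^r-1-r .
\end{align}
Put $\omega(r)=w(r)/r$, with $\omega(0)=0$, and $\psi(r)=rw'(r)-w(r)$. The power series of these functions show that, for $r\ge0$,
\begin{align}\label{eq:facts}
\begin{gathered}
w(r)\ge r^2/2,\qquad w(r/\xi)\le w(r)/\xi^2\quad(\xi\ge1),\qquad \omega'(r)\ge1/2,\\
\psi'(r)=re^r,\qquad \psi(r)\le r^2\quad(r\le1).
\end{gathered}
\end{align}
Sending $Q$ nats at a constant rate in time $\tau$ consumes the surplus
\begin{align}\label{eq:C}
C(Q,\tau)=\tau w(Q/\tau)=Q\,\omega(Q/\tau),\qquad
\partial_QC=w'(Q/\tau),\quad \partial_\tau C=-\psi(Q/\tau).
\end{align}
By Jensen's inequality, a varying rate consumes at least as much. For $Q>0$, the function $C(Q,\cdot)$ decreases strictly from $\infty$ to $0$.

At the end of a transmission $S=E\ge0$. By~\eqref{eq:surplus}, a schedule can therefore finish only if $H$ belongs to
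\begin{align}
\mathcal H_f=\{H\colon S_0+A(t)>0\text{ for some }t\}.
\end{align}

\subsection{Event-Trigger Based Control}

As in~\cite{Cong}, an Event Detector (ED) decides when events occur, and a Transmission Planner (TP) issues a plan at each event. We allow both to be arbitrary.

\begin{definition}[Event-Trigger Policy]\label{def:policy}
For a given initial state, a policy $\pi$ assigns to each harvest a sequence of event times $0=t_0<t_1<\cdots$ and, for each $t_n$, a plan, which is a rate function on $[t_n,\infty)$. A plan is followed until the next event or until the queue empties, and the resulting rate must be a schedule. If two harvests have the same $A$ on $[0,t]$, they produce the same events and plans in $[0,t]$. The transmission time is $\T(\pi,H)$, and the number of events after time $0$ is $N(\pi,H)$.
\end{definition}

Every departure from the current plan counts as an event, including one caused by a timer or an empty battery. We call a plan \emph{prepaid} if the battery at $t_n$ holds all the energy that the plan can use before the next event.

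The TP of~\cite[Theorem~1]{Cong} selects the highest constant rate at which the stored energy clears the queue, or zero if there is none. In our notation this \emph{balanced rate} is
\begin{align}\label{eq:bal}
\rb(S,Q)=\min\big\{R,\ \omega^{-1}([S]^+/Q)\big\}.
\end{align}
The design $\pR$ of~\cite{Cong} applies~\eqref{eq:bal} at time $0$ and whenever $A$ reaches a new multiple of $\varepsilon$. Transmission at the balanced rate with no harvest leaves~\eqref{eq:bal} unchanged. Hence the rate of $\pR$ is
\begin{align}\label{eq:reps}
r_\varepsilon(t)=\rb\big(S(t)-\eta(t),Q(t)\big),
\end{align}
where $\eta(t)\in[0,\varepsilon)$ is the energy harvested since the latest event.

\begin{definition}[Cautious Schedule]
A schedule is cautious if $r(t)\le\rb(S(t),Q(t))$ while $Q(t)>0$.
\end{definition}

By the same reasoning, the TP~\eqref{eq:bal} produces a cautious schedule with any ED. So does replanning by~\eqref{eq:bal} at every instant. A cautious schedule need not be causal.

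\section{Problem Description}\label{sec:problem}

Let $a=\rb(S_0,Q_0)$ and $\T^*=Q_0/a$, with $\T^*=\infty$ if $a=0$. No schedule finishes before $\T^*$ when $H=0$, and $\T^*$ is the minimum worst-case transmission time~\cite{Cong}. The two requirements of~\cite{Cong}, freed from a fixed threshold, take the following form.

\begin{definition}[Robust Optimality]
A policy $\pi$ is robust-optimal if $\T(\pi,H)\le\T^*$ for all $H$, and $\T(\pi,H)<\infty$ for all $H\in\mathcal H_f$.
\end{definition}

This says little about favorable harvests. To measure the performance on those, we compare with the threshold that is best in hindsight.

\begin{definition}[Accuracy]
Let $\T^\circ(H)=\inf_{\varepsilon>0}\T(\pR,H)$. A policy $\pi$ is $\delta$-accurate if $\T(\pi,H)\le(1+\delta)\T^\circ(H)$ for all $H$.
\end{definition}

\begin{remark}
If $S_0\le0$, no single $\pR$ is $\delta$-accurate for any $\delta$. Let $n\varepsilon$ be the smallest multiple of $\varepsilon$ exceeding $-S_0$, and let the total harvest lie strictly between $-S_0$ and $n\varepsilon$. Then $\pR$ never transmits, while a sufficiently small threshold finishes.
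\end{remark}

\begin{problem}[Minimum-Event-Number (MEN) Problem]
Given $R>0$ and $0<\delta\le1$, find
\begin{align}
N^*(\delta,R)=\sup_{E_0,Q_0}\ \inf_{\pi}\ \sup_H\ N(\pi,H),
\end{align}
where $\pi$ ranges over the robust-optimal and $\delta$-accurate policies.
\end{problem}

\section{Pacer Analysis}\label{sec:pacer}

The transmitter cannot simulate all the designs $\pR$ without doing the work that event triggering is meant to save. It will simulate a single fictitious transmitter, which carries slightly more data and receives its energy early.

\begin{definition}[Pacer]\label{def:pacer}
Let $\kappa\ge1$. A $\kappa$-pacer on $[0,\bar t\,]$ is a pair of positive functions: a queue $q$, which is absolutely continuous, and a remaining time $\tau$, which is piecewise absolutely continuous with finitely many jumps and is bounded away from zero. With $\sigma=q/\tau$, they satisfy:
\begin{itemize}
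\item $q(0)=\kappa Q_0$ and $\dot q=-\sigma$;
\item the deadline $t+\tau(t)$ is non-increasing;
\item the supply $B(t):=C(q(t),\tau(t))+\int_0^tw(\sigma)$ is at least $S_0+A(t)$.
\end{itemize}
\end{definition}

While the deadline is constant, so are $\sigma$ and $B$. The next lemma shows that a cautious schedule can outrun a pacer only by the factor $\kappa^2$ in time.

\begin{lemma}[Comparison with a Pacer]\label{lem:compare}
Consider a $\kappa$-pacer on $[0,\bar t\,]$ and a cautious schedule for the same harvest, with queue $Q_c$ and transmission time $\T_c$. Then $\kappa Q_c(t/\kappa^2)/q(t)$ is non-decreasing on $[0,\bar t\,]$, and hence at least $1$. Consequently,
\begin{align}\label{eq:compare}
\kappa^2\T_c\ge\bar t+\kappa q(\bar t\,)/R .
\end{align}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{apx:compare}.
\end{IEEEproof}

We now describe how the real transmitter stays ahead of a pacer during one event. At $t_n$, let the real state be $(S,Q)$ and the pacer state be $(q,\tau)$. Define
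\begin{align}\label{eq:vars}
x=\frac Q\tau,\qquad \sigma=\frac q\tau,\qquad \ell=q-Q,\qquad \lambda=\sigma-x=\frac\ell\tau,\qquad F=S-C(Q,\tau).
\end{align}
The rate $x$ would just meet the pacer's deadline. We call $\ell$ the \emph{lead}, and $F$, the surplus not needed to meet that deadline, the \emph{reserve}. The TP sets
\begin{align}\label{eq:plan}
u=\min\Big\{\frac{F}{\ell e^{x}},\ x,\ 1,\ R-\sigma\Big\},\qquad
d=\frac18\min\Big\{\tau,\frac\ell u\Big\},\qquad
\varepsilon_n=C\Big(q,\frac{Q}{x+u}\Big)-C(q,\tau),
\end{align}
and transmits at rate $x+u$. The ED triggers the next event when time $d$ has elapsed or energy $\varepsilon_n$ has been harvested, whichever comes first.

Let $s\le d$ be the elapsed time and $h\le\varepsilon_n$ the harvested energy at that moment. The TP now updates the pacer as if all of $h$ had arrived at $t_n$:
\begin{align}\label{eq:update}
C(q,\hat\tau)=C(q,\tau)+h,\qquad \tau^+=\hat\tau-s,\qquad q^+=q\,\tau^+/\hat\tau .
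\end{align}
The first equation defines $\hat\tau$. A superscript $+$ marks values at $t_{n+1}$.

\begin{lemma}[Progress in One Event]\label{lem:step}
Suppose that $0<Q<q$, $\sigma<R$ and $F>0$ at $t_n$. Then the plan~\eqref{eq:plan} is prepaid, and its rate is below $R$. The number $v=Q/\hat\tau-x$ lies in $[0,u]$, and $v<u$ implies $s=d$. Furthermore, $0<Q^+<q^+$, $x^+<R$, and
\begin{align}
\tau^+&=\frac{x}{x+v}\,\tau-s>0,\qquad \sigma^+\ge\sigma+v,\qquad \lambda^+\ge\lambda+\frac{(u-v)s}{\tau},\label{eq:step1}\\
F^+&\ge F+\ell e^x\Big(v-\frac u4\Big)\ge\frac34F.\label{eq:step2}
\end{align}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{apx:step}.
\end{IEEEproof}

\begin{remark}
The main case is $u=F/(\ell e^x)$ and $d=\ell/(8u)$. If enough energy arrives that $v\ge u/2$, the reserve grows by a factor of at least $5/4$. Otherwise the timer expires, and $\lambda$ grows by a factor of at least $17/16$ at the cost of at most a quarter of the reserve. Since $\lambda$ never decreases, either outcome is geometric progress.
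\end{remark}

Pacers also supply the instances for our converses.

\begin{definition}[Test Harvest]\label{def:test}
Fix $0<a\le R/2$ and the initial state $Q_0=4a$, $S_0=4w(a)$, whose balanced rate is $a$. A \emph{profile} is a continuous, piecewise linear, non-decreasing function $\sigma\colon[0,\infty)\to[a,2a]$ with $\sigma(0)=a$ and a constant value $\sigma_f$ on $[1,\infty)$. Put $q(t)=4a-\int_0^t\sigma$, and let $\T_\sigma\in[2,4]$ be the zero of $q$. The test harvest is $H_\sigma=q\,\omega'(\sigma)\dot\sigma$ on $[0,1]$, and $H_\sigma=0$ afterwards.
\end{definition}

Note that $2a\le q\le4a$ on $[0,1]$, and that $H_\sigma$ on $[0,t]$ depends only on $\sigma$ on $[0,t]$.

\begin{lemma}[Accuracy on a Test Harvest]\label{lem:test}
Under $H_\sigma$, the pair $(q,q/\sigma)$ is a $1$-pacer on $[0,1]$, the total energy satisfies $E_0+A(\infty)\le4e^{\sigma_f}$, and $\T^\circ(H_\sigma)\le\T_\sigma$. If $a\le1/2$ and a schedule $r$ finishes by $(1+\delta)\T_\sigma$, then $g(t)=\int_0^t(r-\sigma)$ satisfies
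\begin{align}\label{eq:test}
\frac12\int_0^1(r-\sigma)^2\dd t\le16\delta a^2+\int_0^1g\,e^{\sigma}\dot\sigma\dd t .
\end{align}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{apx:test}.
\end{IEEEproof}

\section{Order-Optimal Solution to MEN Problem and Discussion on the Planner}\label{sec:solution}

\subsection{Order-Optimal Solution to MEN Problem}

Set $\kappa=(1+\delta)^{1/3}$ and $\gamma=\kappa-1$, so that $\delta/4\le\gamma<1/3$. The policy $\pi_\delta$ is given in Algorithm~\ref{alg:main}. Its first event occurs at the first $t\in(0,\T^*)$ with
\begin{align}\label{eq:first}
S_0+A(t)\ge C\big(\kappa Q_0,\ \min\{\T^*,2t/\gamma\}\big).
\end{align}
The right-hand side is a threshold curve fixed at time $0$. All later thresholds are constant between events, and the pacer is computed only at events.

\begin{algorithm}
\caption{Pacer Based Event-Trigger Control $\pi_\delta$}\label{alg:main}
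\begin{algorithmic}[1]
\STATE Start at rate $a=\rb(S_0,Q_0)$. If $a=R$, keep this rate to the end and trigger no event.
\STATE Otherwise keep it until the first time $t_1\in(0,\T^*)$ satisfying~\eqref{eq:first}, or to the end if there is none.
\STATE At $t_1$, set $n=1$, $D=\min\{\T^*,2t_1/\gamma\}$, $\tau=D-t_1$ and $q=\kappa Q_0\tau/D$.
\WHILE{$q/\tau<R/\kappa$ and $\tau>\gamma t_n$}
\STATE Compute $x$, $u$, $d$ and $\varepsilon_n$ from~\eqref{eq:vars} and~\eqref{eq:plan}.
\STATE Transmit at rate $x+u$ until time $d$ has elapsed or energy $\varepsilon_n$ has been harvested.
\STATE Trigger event $n+1$, update $(q,\tau)$ by~\eqref{eq:update}, and increase $n$ by one.
\ENDWHILE
\STATE Transmit at rate $\rb(S(t_n),Q(t_n))$ until the queue is empty.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Achievability]\label{thm:upper}
For every $R>0$, $0<\delta\le1$ and initial state, $\pi_\delta$ is a robust-optimal policy whose plans are constant and prepaid. On every harvest $H$,
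\begin{align}\label{eq:count}
N(\pi_\delta,H)\le165\ln(8/\delta)+10R+15,
\end{align}
and $\T(\pi_\delta,H)\le(1+\delta)\T_c$ for the transmission time $\T_c$ of every cautious schedule under $H$. In particular, $\pi_\delta$ is $\delta$-accurate.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{apx:upper}.
\end{IEEEproof}

\begin{remark}\label{rem:offline}
Let an offline schedule finish at time $\T_{\mathrm{off}}$. Then $Q_0/\T_{\mathrm{off}}\le R$ and $S_0+A(\T_{\mathrm{off}})\ge C(Q_0,\T_{\mathrm{off}})$. As in~\cite{Zheng,Rezaee}, wait until the first $t\ge Q_0/R$ with $S_0+A(t)\ge C(Q_0,t)$, and then send at rate $Q_0/t$. This schedule is cautious and ends by $2\T_{\mathrm{off}}$. Hence $\T(\pi_\delta,H)\le2(1+\delta)\T_{\mathrm{off}}$ as well.
\end{remark}

The following converse allows plans that vary in time and are not prepaid. Its proof does not use robust optimality.

\begin{theorem}[Converse]\label{thm:lower}
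Let $R>0$ and $0<\delta\le1$.
\begin{itemize}
\item[i)] From the initial state of Definition~\ref{def:test} with $a=\min\{R,1\}/2$, every $\delta$-accurate policy satisfies
\begin{align}
\sup_HN(\pi,H)\ge\Big\lfloor\frac{\log_2(1/\delta)-7}{16}\Big\rfloor .
\end{align}
\item[ii)] There is an absolute constant $c>0$ such that $N^*(\delta,R)\ge c\min\{1/\delta,\ R/\ln(2+R)\}$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{apx:lower}.
\end{IEEEproof}

Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower}~i) together determine the order of $N^*$.

\begin{corollary}
For every fixed $R>0$,
\begin{align}
\frac1{16\ln2}\le\liminf_{\delta\to0}\frac{N^*(\delta,R)}{\ln(1/\delta)}\le\limsup_{\delta\to0}\frac{N^*(\delta,R)}{\ln(1/\delta)}\le165 .
\end{align}
\end{corollary}

\subsection{Discussions on the Planner}

Algorithm~\ref{alg:main} changes both the ED and the TP of~\cite{Cong}. One might hope that a better ED would be enough. The next theorem rules this out.

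\begin{theorem}[Cost of Caution]\label{thm:cautious}
For every $R>0$, there are an initial state and a harvest $H$ with the following property. For every $0<\delta\le1$, a cautious, piecewise constant schedule that finishes by $(1+\delta)\T^\circ(H)$ changes its rate at least $1/(1280\delta)-1$ times.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{apx:cautious}.
\end{IEEEproof}

The reason is Lemma~\ref{lem:compare} with $\kappa=1$. A cautious schedule can never reduce its relative lag behind continuous replanning, so the errors made between events add up. An order-optimal policy with constant plans must at times exceed the balanced rate. Theorem~\ref{thm:upper} shows that it can do so without risk: after the first event, the positive reserve ensures that the queue can be cleared even if the harvest stops for good.

\section{Conclusion}\label{sec:conclusion}

We have determined the order of the worst-case number of events needed to match, within a factor $1+\delta$, the arbitrarily finely triggered robust-optimal transmitter on a static Gaussian channel with a fixed peak power:
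\begin{itemize}
\item With the balanced-rate planner, every detector needs $\Omega(1/\delta)$ events.
\item With an unrestricted planner, $\Theta(\log(1/\delta))$ events are necessary and sufficient, and robust optimality is kept exactly.
\end{itemize}
These are statements about growth rates. We have not tuned the constants, and the explicit bounds separate the two planners only for very small $\delta$. The leading constant of $N^*$ remains open, as does its exact dependence on the peak power, for which Theorems~\ref{thm:upper} and~\ref{thm:lower} leave a gap.

\appendices

\section{Proof of Lemma~\ref{lem:compare}}\label{apx:compare}

We first stretch the cautious schedule. Let $r_c$ be its rate, fix $\xi>\kappa$, and put
\[
\tilde Q(t)=\xi Q_c(t/\xi^2),\qquad \tilde r(t)=r_c(t/\xi^2)/\xi,
\]
so that $\tilde Q$ decreases at rate $\tilde r$. Whenever $r_c>0$, caution gives $Q_c\,\omega(r_c)\le S$. By~\eqref{eq:surplus} and~\eqref{eq:facts}, whenever $\tilde r(t)>0$ we therefore have, with $t'=t/\xi^2$,
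\begin{align}\label{eq:stretch}
\tilde Q(t)\,\omega(\tilde r(t))+\int_0^tw(\tilde r)
\le Q_c(t')\,\omega(r_c(t'))+\int_0^{t'}w(r_c)\le S_0+A(t')\le B(t).
\end{align}

Let $I$ be the largest subinterval of $[0,\bar t\,]$ containing $0$ on which $\tilde Q>q$. On $I$, define
\[
y=\tilde Q/\tau>\sigma,\qquad Z(t)=C(\tilde Q,\tau)+\int_0^tw(\tilde r)-B(t).
\]
Since $\tilde Q(0)>q(0)$, we have $Z(0)>0$. Between jumps, put $\nu=-(1+\dot\tau)\ge0$. Then~\eqref{eq:C} gives $\dot B=\nu\psi(\sigma)$ and
\[
\dot Z=\big[w(\tilde r)-w(y)-w'(y)(\tilde r-y)\big]+\nu\big[\psi(y)-\psi(\sigma)\big]\ge0,
\]
because $w$ is convex and $\psi$ is increasing. When $\tau$ jumps from $\tau_1$ down to $\tau_2$, the change in $Z$ is
\[
\int_{\tau_2}^{\tau_1}\big[\psi(\tilde Q/z)-\psi(q/z)\big]\dd z\ge0 .
\]
Thus $Z>0$ on $I$. Comparing with~\eqref{eq:stretch}, either $\tilde r=0$ or $\omega(\tilde r)<\omega(y)$. In both cases $\tilde r\le y$, so
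\[
\frac{\mathrm d}{\mathrm dt}\ln\frac{\tilde Q}{q}=\frac1\tau-\frac{\tilde r}{\tilde Q}\ge0\quad\text{on }I .
\]
The continuous function $\tilde Q/q$ is then at least $\xi/\kappa>1$ on $I$, which forces $I=[0,\bar t\,]$. Letting $\xi\downarrow\kappa$ proves the monotonicity. Finally, at time $\bar t/\kappa^2$ the cautious schedule has at least $q(\bar t\,)/\kappa$ nats left, and its rate is at most $R$. This gives~\eqref{eq:compare}.

\section{Proof of Lemma~\ref{lem:step}}\label{apx:step}

The numbers $u$, $d$ and $\varepsilon_n$ are positive, and $x+u\le x+R-\sigma<R$. Since $u\le x$ and $d\le\tau/8$, the plan sends at most $Q/4$ nats, so $Q^+>0$. The following computation is valid for any $h\in[0,\varepsilon_n]$ and $s\in[0,d]$.

By~\eqref{eq:plan} and~\eqref{eq:update}, $Q/(x+u)\le\hat\tau\le\tau$. Hence $v\in[0,u]$, and $v=u$ exactly when $h=\varepsilon_n$. An event with $v<u$ is therefore caused by the timer. Also $\hat\tau=\tau x/(x+v)\ge\tau/2$, so $s\le\hat\tau/4$ and $\tau^+\ge3\hat\tau/4$. Direct substitution gives
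\[
\sigma^+=\frac q{\hat\tau}=\sigma+\frac\sigma x\,v,\qquad
x^+=x+v-\frac{(u-v)s}{\tau^+},\qquad
\lambda^+=\frac\ell{\hat\tau}+\frac{(u-v)s}{\tau^+}.
\]
These yield~\eqref{eq:step1}, $Q^+<q^+$ and $x^+\le x+u<R$.

Since $S^+=S+h-s\,w(x+u)$, we can write $F^+=F+G-J$, where
\[
G=h-\big[C(Q,\hat\tau)-C(Q,\tau)\big],\qquad
J=s\,w(x+u)+\tau^+w(x^+)-\hat\tau\,w(x+v).
\]
The function $\psi$ is convex with $\psi'(y)=ye^y$. Using~\eqref{eq:update} and then substituting $y=Q/z$,
\[
G=\int_{\hat\tau}^{\tau}\big[\psi(q/z)-\psi(Q/z)\big]\dd z
\ge\int_{\hat\tau}^{\tau}\psi'(Q/z)\frac{\ell}{z}\dd z
=\ell\int_x^{x+v}e^y\dd y\ge\ell e^xv .
\]
The rate $x+v$ is the mean of $x+u$ and $x^+$ with weights $s$ and $\tau^+$, and $w''\le e^{x+1}$ on $[0,x+u]$. Taylor's formula at $x+v$, together with $su\le\ell/8$, gives
\[
J\le\frac{e^{x+1}}2(u-v)^2\Big(s+\frac{s^2}{\tau^+}\Big)
\le\frac{e^{x+1}}2\,u^2s\,\frac{\hat\tau}{\tau^+}
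\le\frac e{12}\,\ell e^xu\le\frac14\ell e^xu .
\]
As $\ell e^xu\le F$, this proves~\eqref{eq:step2}.

Finally, take $h=0$ and $s=d$. The battery energy left after the whole plan is $Q^++C(Q^+,\tau^+)+F^+>0$. Hence the plan is prepaid.

\section{Proof of Lemma~\ref{lem:test}}\label{apx:test}

Differentiation shows that
\begin{align}\label{eq:exact}
q(t)\,\omega(\sigma(t))+\int_0^tw(\sigma)=S_0+A(t),\qquad 0\le t\le\T_\sigma .
\end{align}
The deadline $t+q/\sigma$ has derivative $-q\dot\sigma/\sigma^2\le0$, so $(q,q/\sigma)$ is a $1$-pacer on $[0,1]$. Taking $t=\T_\sigma$ in~\eqref{eq:exact} and adding $Q_0$ gives $E_0+A(\infty)=\int_0^{\T_\sigma}(e^\sigma-1)\le4e^{\sigma_f}$.

By~\eqref{eq:exact}, the pair $(S,Q)=(q\,\omega(\sigma),q)$ solves
\[
\dot S=H_\sigma-w\big(\rb(S,Q)\big),\qquad \dot Q=-\rb(S,Q).
\]
By~\eqref{eq:reps}, the state $(S_\varepsilon,Q_\varepsilon)$ of $\pR$ solves the same system with the first argument of $\rb$ perturbed by less than $\varepsilon$. On $[0,1]$, Lemma~\ref{lem:compare} gives $Q_\varepsilon\ge q\ge2a$, and all surpluses are bounded. In this region $\rb$ is Lipschitz, because $\omega'\ge1/2$. Gr\"onwall's inequality gives $Q_\varepsilon(1)\to q(1)$ and $r_\varepsilon(1)\to\sigma_f$ as $\varepsilon\to0$. There is no event after time $1$, so $\T(\pR,H_\sigma)=1+Q_\varepsilon(1)/r_\varepsilon(1)\to\T_\sigma$. Hence $\T^\circ(H_\sigma)\le\T_\sigma$.

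Now let $r$ finish by $T=(1+\delta)\T_\sigma$. Its final surplus is non-negative, so $\int_0^Tw(r)\le S_0+A(\infty)=\int_0^{\T_\sigma}w(\sigma)$. Also $g(T)=-\delta\T_\sigma\sigma_f$. Using $w''\ge1$ and integrating by parts,
\begin{align*}
-\delta\T_\sigma w(\sigma_f)&\ge\int_0^T\big[w(r)-w(\sigma)\big]
\ge\int_0^Tw'(\sigma)\dot g+\frac12\int_0^T(r-\sigma)^2\\
&=-\delta\T_\sigma\sigma_fw'(\sigma_f)-\int_0^1g\,e^\sigma\dot\sigma+\frac12\int_0^T(r-\sigma)^2 .
\end{align*}
Since $\sigma_f\le2a\le1$, we have $\delta\T_\sigma\psi(\sigma_f)\le16\delta a^2$, and~\eqref{eq:test} follows.

\section{Proof of Theorem~\ref{thm:upper}}\label{apx:upper}

The first and last plans use the balanced rate and are prepaid. If $a=R$, the policy finishes at $Q_0/R=\T^*$, which no schedule can beat. Assume $a<R$, and write $\T=\T(\pi_\delta,H)$.

\emph{i) The first event never occurs.} If $\T^*=\infty$, the right-hand side of~\eqref{eq:first} tends to $0$ as $t\to\infty$. Since $A$ is non-decreasing, $S_0+A\le0$ at all times. Then $H\notin\mathcal H_f$, and no schedule finishes.

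If $\T^*<\infty$, then $\T=\T^*$. The failure of~\eqref{eq:first} near $\T^*$ gives $S_0+A(t)\le C(\kappa Q_0,\T^*)$ for all $t<\T^*$. The constant deadline $\T^*$ thus defines a $\kappa$-pacer on $[0,\bar t\,]$ for every $\bar t<\T^*$, and Lemma~\ref{lem:compare} gives $\T\le\kappa^2\T_c$. From now on, assume that $t_1$ exists.

\emph{ii) The state at $t_1$.} The right-hand side of~\eqref{eq:first} is continuous and tends to $\infty$ as $t\to0$. Hence $S_0+A(t_1)=C(\kappa Q_0,D)$. Mark values at $t_1$ by the subscript $1$, so that $\sigma_1=\kappa Q_0/D$.

Since $D\le\T^*$, we have $a\le\sigma_1/\kappa$. If $D=\T^*$, then $x_1=a$. Otherwise $\tau_1=(1-\gamma/2)D$, and $x_1\le\sigma_1/[\kappa(1-\gamma/2)]$. For $\gamma<1/3$ we have $\kappa(1-\gamma/2)(1-\gamma/4)\ge1$. In both cases, therefore,
\[
\max\{a,x_1\}\le(1-\gamma/4)\,\sigma_1 .
\]
By~\eqref{eq:surplus}, $F_1=t_1[w(\sigma_1)-w(a)]+\tau_1[w(\sigma_1)-w(x_1)]$. By convexity of $w$, each bracket is at least $\gamma w(\sigma_1)/4$. Thus
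\begin{align}\label{eq:init}
\lambda_1\ge\gamma\sigma_1/4,\qquad F_1\ge\gamma D\sigma_1^2/8,\qquad t_1\ge\gamma D/2,
\end{align}
where the last inequality follows from the definition of $D$. Also $Q(t_1)>0$, since $t_1<\T^*$.

Call an event \emph{regular} if the loop condition of Algorithm~\ref{alg:main} holds at it. By~\eqref{eq:init} and induction, Lemma~\ref{lem:step} applies at every regular event. So all plans are feasible and prepaid, and $F>0$ at every event from $t_1$ on. Along these events, $\lambda$ and $\sigma$ do not decrease, while $\tau$ and $t_n+\tau$ do not increase.

\emph{iii) The number of events.} Put $L=\ln(2/\gamma)\le\ln(8/\delta)$. At a regular event, $\tau>\gamma t_1\ge\gamma^2D/2$ and $q\le\sigma_1D$. With~\eqref{eq:init} and the loop condition, this gives
\begin{align}\label{eq:ranges}
\tau\ge e^{-2L}\tau_1,\qquad
\lambda\le\sigma\le2\sigma_1/\gamma^2\le e^{3L}\lambda_1,\qquad
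R-\sigma\ge R\gamma/\kappa\ge e^{-L}R .
\end{align}
Assign each regular event to the first of the following types that applies. The stated consequences come from Lemma~\ref{lem:step}.
\begin{itemize}
\item[1)] $v<u/2$ and $\ell/u\le\tau$. Then $s=\ell/(8u)$ and $\lambda^+\ge17\lambda/16$.
\item[2)] $v<u/2$ and $\ell/u>\tau$, or else $v\ge u/2$ and $u=x$. Then $\tau^+\le7\tau/8$.
\item[3)] $v\ge u/2$ and $u=1$. Then $\sigma^+\ge\sigma+1/2$.
\item[4)] $v\ge u/2$ and $u=R-\sigma$. Then $R-\sigma^+\le(R-\sigma)/2$.
\item[5)] $v\ge u/2$ and $u=F/(\ell e^x)$. Then $F^+\ge5F/4$.
\end{itemize}
Let $N_i$ count the events of type $i$ in any finite initial run of regular events. Applying~\eqref{eq:ranges} at the last event of each type gives
\[
N_1\le1+\frac{3L}{\ln(17/16)},\quad N_2\le1+\frac{2L}{\ln(8/7)},\quad N_3\le1+2R,\quad N_4\le1+\frac L{\ln2}.
\]
Their sum $M$ is at most $4+66L+2R$. At an event of type 5, we have $u\le x\le\sigma<R$ and $\ell\le q$, so
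\[
F=u\ell e^x\le\frac{2\sigma_1}{\gamma^2}\,\sigma_1D\,e^R\le2e^{R+3L}F_1 .
\]
At the last event of type 5, \eqref{eq:step2} also gives $F\ge(3/4)^M(5/4)^{N_5-1}F_1$. Hence
\[
N_5\le1+\frac{\ln2+R+3L+M\ln(4/3)}{\ln(5/4)}\le4.11+4.49R+13.45L+1.29M .
\]
Every regular event is followed by another event within the finite time $d$. The loop therefore ends at some event $N$, and $N\le M+N_5+1\le165L+10R+15$. This proves~\eqref{eq:count}.

\emph{iv) Robust optimality.} Evaluate all quantities at $t_N$. Since $F>0$, the last rate is at least $\min\{R,x\}$, so
\begin{align}\label{eq:finish}
\T\le t_N+\max\{\tau,\ Q/R\}<\infty .
\end{align}
We have $t_N+\tau\le D\le\T^*$. If $N\ge2$, then $x<R$ by Lemma~\ref{lem:step}, so $Q/R\le\tau$. If $N=1$ and $\T^*<\infty$, then $t_1+Q/R\le t_1+Q/a=\T^*$. In all cases $\T\le\T^*$. Together with part i), this proves robust optimality.

\emph{v) Accuracy.} Define a deadline equal to $D$ on $[0,t_1)$ and to $t_n+\hat\tau$ on $[t_n,t_{n+1})$, with $\hat\tau$ taken from event $n$, and extend it to $t_N$ by continuity. The corresponding queue, started at $\kappa Q_0$, takes at each event the value $q$ computed by the algorithm. The supply is $S_0+A(t_1)$ on $[0,t_1)$. By~\eqref{eq:update}, it rises by $A(t_{n+1})-A(t_n)$ at $t_n$, so it equals $S_0+A(t_{n+1})$ on $[t_n,t_{n+1})$. We thus have a $\kappa$-pacer on $[0,t_N]$, and Lemma~\ref{lem:compare} gives
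\[
\kappa^2\T_c\ge t_N+\kappa q/R .
\]
If $\sigma\ge R/\kappa$ at $t_N$, then both $\tau$ and $Q/R$ are at most $\kappa q/R$, and~\eqref{eq:finish} gives $\T\le\kappa^2\T_c$. Otherwise $x<R$ and $\tau\le\gamma t_N$, so $\T\le\kappa t_N\le\kappa^3\T_c$. Since $\kappa^3=1+\delta$, the proof is complete.

\section{Proof of Theorem~\ref{thm:lower}}\label{apx:lower}

In both parts we build a profile over consecutive intervals $I_1,\dots,I_m$, each open on the left and closed on the right. Given the profile up to the start of $I_j$, consider two continuations. The \emph{flat} one stays constant forever. The \emph{ramp} rises linearly by $\Delta_j$ across $I_j$ and is constant afterwards.

By Definition~\ref{def:policy}, if neither continuation causes an event in $I_j$, then the policy uses the same rate under both up to the end of $I_j$. Moreover, later choices do not alter the events or the rate up to that time. By Lemma~\ref{lem:test}, a $\delta$-accurate policy finishes by $(1+\delta)\T_\sigma$ for every profile $\sigma$.

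\emph{Part i).} Let $m\ge1$ satisfy $\delta\le2^{-16m-7}$. Put
\[
s_j=4^{j-m},\qquad I_j=(s_{j-1},s_j],\qquad \Delta_j=\frac a2\,128^{\,j-m},\qquad y_j=\Delta_j\sqrt{s_j}=\frac a2\,256^{\,j-m},
\]
and let $\sigma=a$ on $[0,s_0]$. Since $\sum_j\Delta_j<a$, every sequence of choices gives a profile. We claim that, at each stage, one of the two continuations causes an event in $I_j$. Choosing it each time produces $m$ events, which proves part i).

Suppose that the claim fails at stage $j$, and put $z=y_j/255$. Then
\[
\sum_{i<j}y_i\le z,\qquad 32\delta a^2\le\Big(\frac a2\,256^{-m}\Big)^2\le z^2 .
\]
Use the index $0$ for the flat continuation and $1$ for the ramp. For $b\in\{0,1\}$, let $r_b$ be the rate of the policy, $g_b(t)=\int_0^t(r_b-\sigma_b)$, and $n_b$ the norm of $r_b-\sigma_b$ in $L^2[0,1]$. The Cauchy--Schwarz inequality gives $g_0(t)\le n_0\sqrt t$. Since $e^\sigma\le3$, inequality~\eqref{eq:test} yields
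\[
n_0^2\le z^2+6n_0\sum_{i<j}y_i\le z^2+6n_0z,\qquad\text{so}\quad n_0\le7z .
\]
On $[0,s_j]$ we have $r_1=r_0$ and $\sigma_1\ge\sigma_0$, hence $g_1(t)\le g_0(t)\le7z\sqrt t$. As $\dot\sigma_1=0$ after $s_j$, a second use of~\eqref{eq:test} yields
\[
n_1^2\le z^2+42z\,(z+y_j)=10753z^2,\qquad\text{so}\quad n_1\le104z .
\]
The norm of $\sigma_1-\sigma_0$ in $L^2(I_j)$ is $\Delta_j\sqrt{|I_j|/3}=y_j/2=127.5z$. But $r_1=r_0$ on $I_j$, so the triangle inequality bounds this norm by $n_0+n_1\le111z$. This is a contradiction.

\emph{Part ii).} If $E_0=0$, a policy that never has an event must remain silent, because $H$ may vanish. Hence $k:=N^*(\delta,R)\ge1$, and $k$ is finite by Theorem~\ref{thm:upper}. Take the initial state of Definition~\ref{def:test} with $a=R/2$, and a $\delta$-accurate policy with at most $k$ events. Put
\[
m=4k,\qquad I_j=\Big(\frac{j-1}m,\frac jm\Big],\qquad \Delta_j=\Delta=\frac am,\qquad \Lambda=\ln(1+4m).
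\]
By Lemma~\ref{lem:test} and Jensen's inequality, the data sent under $H_\sigma$ in any interval of length $d$ amount to at most
\begin{align}\label{eq:jensen}
d\ln\big(1+4e^{\sigma_f}/d\big)\le d\big[\sigma_f+\ln(1+4/d)\big]\le d\,\sigma_f+4 .
\end{align}
At stage $j$, choose the flat continuation if it causes an event in $I_j$, and the ramp otherwise. Let $\beta$ be the value of the profile at the start of $I_j$. By~\eqref{eq:jensen}, the policy sends at most $(\beta+\Lambda)/m$ in $I_j$ under the flat continuation, and at most $(\beta+\Delta+\Lambda)/m$ under the ramp. The integrals of the two profiles over $I_j$ are $\beta/m$ and $(\beta+\Delta/2)/m$.

Thus $g(t)=\int_0^t(r-\sigma)$ gains at most $(\Lambda+\Delta/2)/m$ in any stage. In a stage without an event, the ramp was chosen and the rate is the same as under the flat continuation, so $g$ gains at most $(\Lambda-\Delta/2)/m$. At least $3k$ of the $4k$ stages have no event. Therefore
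\[
g(1)\le\Lambda-\Delta/4=\ln(1+16k)-R/(32k).
\]
At time $1$ the queue is $(\T_\sigma-1)\sigma_f-g(1)$, and it must be empty by $(1+\delta)\T_\sigma$. By~\eqref{eq:jensen}, $-g(1)\le\delta\T_\sigma\sigma_f+4\le4\delta R+4$. Hence
\[
\frac R{32k}\le4\delta R+4+\ln(1+16k).
\]
It follows that $k\ge1/(256\delta)$ or $R\le64k\,[4+\ln(1+16k)]$. In the second case, either $k\ge R$ or $k\ge R/(64[4+\ln(1+16R)])$. Each of these implies $k\ge cR/\ln(2+R)$ with an absolute $c>0$.

\section{Proof of Theorem~\ref{thm:cautious}}\label{apx:cautious}

Take the test harvest with $a=\min\{R,1\}/2$ and $\sigma(t)=a(1+\min\{t,1\})$. Let a cautious schedule $r$, with queue $Q$ and $k$ rate changes, finish by $(1+\delta)\T^\circ(H_\sigma)\le(1+\delta)\T_\sigma$.

By Lemmas~\ref{lem:compare} and~\ref{lem:test}, the absolutely continuous function $\mu=Q/q$ is non-decreasing on $[0,1]$, with $\mu(0)=1$. Put $\theta=\mu(1/2)-1$. In~\eqref{eq:test} we have $g=-(\mu-1)q$, $q\ge2a$ and $\dot\sigma=a$, so
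\[
16\delta a^2\ge\int_{1/2}^1(\mu-1)\,q\,e^\sigma a\dd t\ge\theta a^2 .
\]
Since $r=-\dot Q=\mu\sigma-\dot\mu q$, with $\sigma\le2a$ and $q\le4a$, we obtain
\[
\int_0^{1/2}|r-\sigma|\dd t\le\int_0^{1/2}\big[(\mu-1)\sigma+\dot\mu q\big]\dd t\le5a\theta\le80a\delta .
\]
On the other hand, $\sigma$ has slope $a$. On an interval of length $d$ where $r$ is constant, the integral of $|r-\sigma|$ is therefore at least $ad^2/4$. At most $k+1$ such intervals partition $[0,1/2]$, so the Cauchy--Schwarz inequality gives
\[
\int_0^{1/2}|r-\sigma|\dd t\ge\frac a{16(k+1)} .
\]
Combining the two bounds gives $k+1\ge1/(1280\delta)$.

\end{document}
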